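\documentclass{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Inventory Penalties and Non-Existence of Optimal Strategies in Nonlinear Propagator Models}
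\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the inventory penalty affects the existence of an optimal trading strategy under nonlinear transient price impact. Although it is a concave quadratic term, it decides the question. Let the propagator be non-constant, square-integrable and completely monotone. Let the impact function be nonzero, odd and concave on $\R_+$, with a Lipschitz, piecewise $C^1$ slope that vanishes at infinity together with its derivative. We compute a critical terminal penalty $\varrho_*$, which does not depend on the impact function. Above $\varrho_*$ we construct a bounded alpha signal and a bounded exogenous distortion, in a Brownian filtration, for which no optimal strategy exists, although the first-order Fredholm equation has uncountably many solutions. The threshold is sharp: at or below it, an optimal strategy exists for all square-integrable signals on every filtered probability space. For the decay $t^{-\beta}$ with $0<\beta<1/2$, slippage $\gamma$, horizon $T$ and no running penalty, $\varrho_*=(1-\beta)\gamma/T$.
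\end{abstract}

\begin{description}
\item[Mathematics Subject Classification (2020):] 93E20, 49J55, 91G80
\item[JEL Classification:] C02, C61, G11
\item[Keywords:] Optimal trading, nonlinear propagator model, inventory penalty, power-law decay, non-existence, Tsirelson's equation
\end{description}

\section{Introduction}

The price impact of a large order grows roughly like the square root of its size, and it fades roughly like a power of the elapsed time \cite{BBDG}. Nonlinear propagator models accommodate both observations. Trading at rate $u$ produces the distortion
\begin{equation}\label{eq:Z}
Z^u_t=g_t+\int_0^tG(t-s)u_s\dd s,
\end{equation}
where $G$ is the propagator and $g$ is the distortion caused by other market participants. The price then moves by $h(Z^u_t)$, for a concave impact function $h$. The trader weighs an alpha signal against this impact, against slippage, and against quadratic penalties on her inventory.

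For linear $h$ and positive semi-definite $G$ the problem is concave, and it is solved in \cite{GSS,AJN}. Nonlinear impact with exponential decay is treated by Alfonsi et al.\ \cite{AFS} and by Hey et al.\ \cite{HMMW}. Abi Jaber et al.\ \cite{source} formulate the problem for general $G$ and $h$, and derive a nonlinear stochastic Fredholm equation as its first-order condition. They prove that an optimal strategy exists in two situations. The first requires a monotonicity condition, which for nonlinear $h$ they verify when $G$ is exponential and $g\equiv0$ \cite[Theorem 2.6, Proposition 2.8]{source}. The second requires a countable probability space \cite[Theorem 2.10]{source}. Countability is also assumed in the later existence theorem for a model with nonlinear market resistance \cite[Theorem 3.6]{DOS}. Lee \cite{Lee} characterizes the kernels for which impact costs are nonnegative for every monotone $h$, and these include all completely monotone kernels.

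The inventory penalties play no role in any of these existence results. This is to be expected, since they add a continuous concave term to the objective. One might therefore guess that they are harmless, and that countability is only a convenience of the proof. We ask: \emph{can an inventory penalty destroy the optimal strategy, and if so, how large must it be?} We answer this for completely monotone kernels in $L^2(0,T)$ and for the regular concave impact functions of Definition \ref{def:h}. These include the power-law kernel and the regularized square-root impact used in \cite[Section 3]{source}.

\textbf{Non-existence above a critical penalty.} We give a formula for a critical terminal penalty $\varrho_*$ in terms of the resolvent of the kernel, the slippage, the horizon and the running penalty. Our main result, Theorem \ref{T:main}, applies to every $\varrho>\varrho_*$ and every such pair $(G,h)$. It provides bounded processes $\alpha$ and $g$ in a Brownian filtration for which the value is finite and is not attained. The Fredholm equation then has uncountably many solutions, none of them optimal. In particular, countability cannot be removed from \cite[Theorem 2.10]{source}. The large penalties used to enforce liquidation are the ones for which existence can fail.

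\textbf{Sharpness.} Theorem \ref{T:sharp} shows that no such example exists when $\varrho\le\varrho_*$. Its proof is a short lattice argument in the spirit of Topkis \cite{Topkis}.

\textbf{Method.} Above the threshold, the deterministic problem can have two opposite optimal plans that both start at zero speed. An arbitrarily small piece of early news can then reverse the plan that best continues the current position. We place such news at times $t_n\downarrow0$. The direction of an optimal strategy would have to solve the discrete form of Tsirelson's equation \cite{Tsirelson,Yor}, which has no adapted solution. This obstruction has appeared in stochastic control before. Wang and Zhang \cite[Section 5.1]{WZ} obtain a problem without a strong optimal control by building Tsirelson's functional into it. Cox and Robinson \cite{CR} find equations without strong solutions that arise from a control problem. Here the form of the cost is prescribed and only the signals can be chosen, so the equation has to be extracted from optimality.

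\paragraph{Organization of the paper.} Section \ref{s:main} sets up the model and states the results. Theorem \ref{T:main} is proved in Sections \ref{s:det} and \ref{s:sto}, and Theorem \ref{T:sharp} in Section \ref{s:sharp}.

\section{Problem formulation and main theoretical results}\label{s:main}

Let $(\Omega,\cF,(\cF_t)_{t\in[0,T]},\mathbb P)$ satisfy the usual conditions, and write $\E_t$ for conditional expectation given $\cF_t$. Let $\cL^2$ be the space of progressively measurable processes $u$ with $\E\int_0^Tu_t^2\dd t<\infty$. Fix $\gamma>0$, $\phi,\varrho\ge0$ and $X_0\in\R$, and put $X^u_t=X_0+\int_0^tu_s\dd s$. Given $\alpha,g\in\cL^2$, the functional of \cite[(2.10)]{source} is, up to an additive constant,
\begin{equation}\label{eq:J}
\cJ(u)=\E\bigg[\int_0^T\Big(\alpha_t-\frac\gamma2u_t-h(Z^u_t)\Big)u_t\dd t-\frac\phi2\int_0^T(X^u_t)^2\dd t-\frac\varrho2(X^u_T)^2\bigg].
\end{equation}
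An \emph{optimal strategy} is a maximizer of $\cJ$ over $\cL^2$.

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(0,T)$, and $\|\cdot\|_t$ for the norm of $L^2(0,t)$. These are applied path by path, as are the operators
\begin{gather*}
\bG v(t)=\int_0^tG(t-s)v(s)\dd s,\qquad \bG^\top v(s)=\int_s^TG(r-s)v(r)\dd r,\\
\bH v(s)=\varrho\int_0^Tv+\phi\int_s^T\Big(\int_0^rv\Big)\dd r,\qquad \bB=\gamma\,\mathrm{Id}+\bH.
\end{gather*}
The form $B(v,v')=(\bB v,v')$ is symmetric and $B(v,v)\ge\gamma\|v\|^2$. If $h$ has a bounded derivative, then $\cJ$ is G\^ateaux differentiable \cite[Lemma 4.2]{source}. Its critical points are the solutions of the Fredholm equation \cite[(2.18)]{source}, which reads
\begin{equation}\label{eq:Fred}
h(Z^u_t)+\E_t\big[\bB u(t)+\bG^\top(h'(Z^u)u)(t)\big]=\alpha_t-X_0\big(\varrho+\phi(T-t)\big).
\end{equation}

\begin{definition}\label{def:G}
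A \emph{decay kernel} is a non-constant, completely monotone function $G$ on $(0,\infty)$ that belongs to $L^2(0,T)$.
\end{definition}

\begin{definition}\label{def:h}
A \emph{regular concave impact function} is an odd function $h\not\equiv0$, concave on $\R_+$, such that $h'$ is Lipschitz, $h$ is $C^2$ outside a finite set, and $h'(x)\to0$ and $h''(x)\to0$ as $x\to\infty$.
\end{definition}

Such an $h$ is nondecreasing, and we set $L=h'(0)=\|h'\|_\infty$. Examples are $\tanh$, $\operatorname{arsinh}$, and the functions $h_{x_0,c}$ of \cite[Section 3.2]{source} with $0<c<1$. The latter are linear near the origin and grow like $x^c$.

A nonzero, locally integrable, completely monotone kernel has a resolvent of the first kind \cite[Chapter 5, Theorem 5.4]{GLS}. This means that there are a number $k_0\ge0$ and a locally integrable, completely monotone function $k$ with
\begin{equation}\label{eq:res}
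k_0G+k*G=1\quad\text{on }(0,\infty).
\end{equation}
For a decay kernel $k\not\equiv0$, and hence $k>0$. We define
\[
\chi_1=-\gamma k'-\varrho k,\qquad \chi_2=\gamma k''-\phi k,
\]
and the \emph{critical penalty}
\begin{equation}\label{eq:crit}
\varrho_*=-\gamma\frac{k'(T)}{k(T)}+\min\bigg\{0,\ \inf_{0<t<T}\frac{k_0\chi_2(t)+\int_t^T\chi_2(r)k(r-t)\dd r}{k(T)\,k(T-t)}\bigg\}.
\end{equation}

\subsection{Main results on existence and non-existence}

\begin{theorem}\label{T:main}
Let $G$ be a decay kernel, let $h$ be a regular concave impact function, and suppose that $\varrho>\varrho_*$. Let $(\cF_t)$ be the augmented natural filtration of a Brownian motion. Then there are bounded $\alpha,g\in\cL^2$ such that
\begin{enumerate}
\item[\textbf{(i)}] $\sup_{\cL^2}\cJ$ is finite and is not attained;
\item[\textbf{(ii)}] equation \eqref{eq:Fred} has uncountably many solutions in $\cL^2$.
\end{enumerate}
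\end{theorem}

\begin{theorem}\label{T:sharp}
Let $G$ be a decay kernel and suppose that $\varrho\le\varrho_*$. Let $h$ be continuous and nondecreasing, with $h(x)=o(|x|)$ as $|x|\to\infty$. Then an optimal strategy exists on every filtered probability space, for all $\alpha,g\in\cL^2$.
\end{theorem}

Thus, for each decay kernel and each regular concave impact function, an optimal strategy exists for all signals and filtrations exactly when $\varrho\le\varrho_*$.

By Bernstein's theorem, $k(t)=\int e^{-xt}\nu(\mathrm dx)$ for a measure $\nu$ on $\R_+$. The ratios $-k'/k$ and $k''/k$ are the means of $x$ and $x^2$ under the probability proportional to $e^{-xt}\nu(\mathrm dx)$. Therefore
\begin{equation}\label{eq:ratios}
-k'/k\quad\text{and}\quad k''/k\quad\text{are nonincreasing.}
\end{equation}
It follows that $\varrho_*=-\gamma k'(T)/k(T)$ whenever $\phi\le\gamma k''(T)/k(T)$. For a power law $G\propto t^{-\beta}$ we have $k_0=0$ and $k\propto t^{\beta-1}$, which gives the following statement.

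\begin{corollary}
Let $G$ be a positive multiple of $t^{-\beta}$ with $0<\beta<1/2$, let $h$ be a regular concave impact function, and let $\phi T^2\le(1-\beta)(2-\beta)\gamma$. An optimal strategy exists on every filtered probability space for all $\alpha,g\in\cL^2$ if and only if
\[
\varrho\,T\le(1-\beta)\gamma .
\]
\end{corollary}

\textbf{Financial interpretation.} Because impact decays slowly, an early positive distortion makes a later one cheaper to build. Both require inventory, however, and the penalty makes them compete for it. The number $\varrho_*$ marks the point at which the second effect can prevail. It is unchanged when $G$ or $h$ is multiplied by a positive constant, so weak impact gives no protection against non-existence.

\begin{remark}[Other regimes]
By \eqref{eq:crit}, $\varrho_*<0$ when $\phi$ is large. A running penalty alone can therefore destroy the optimizer. For an exponential kernel $k$ is constant, and $\varrho\le\varrho_*$ holds only if $\phi=\varrho=0$.
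\end{remark}

\begin{remark}[Scope]
The signals in Theorem \ref{T:main} are constructed for the given model, and nothing is claimed about a prescribed signal such as an Ornstein--Uhlenbeck process. The construction uses $g\not\equiv0$. For exponential kernels this cannot be avoided in general, by \cite[Proposition 2.8]{source}. The pure square root has infinite slope at the origin, so it is covered by Theorem \ref{T:sharp} but not by Theorem \ref{T:main}.
\end{remark}

\subsection{Preliminary identities}

Put $I(t)=\int_0^tG$. Since $G\in L^2(0,T)$, we have $\|\bG v\|_\infty\le\|G\|\|v\|$, and $\bG$ maps bounded sets of $L^2(0,T)$ to equicontinuous sets. Let $\Delta_s(r)=G(r-s)\one_{\{r>s\}}-G(r)$. Splitting the integrals at $r=s$ and using that $G$ decreases, we get
\begin{equation}\label{eq:Delta}
\int_0^t|\Delta_s(r)|\dd r\le2I(t),\qquad\int_0^tr|\Delta_s(r)|\dd r\le3sI(t),\qquad 0<s\le t.
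\end{equation}
Set $\pi(r)=|G'(r/2)|$, so that $\pi\ge|G'|$. Convexity of $G$ gives $0\le\Delta_s(r)\le s\pi(r)$ for $r\ge2s$, and $r\pi(r)\le4G(r/4)$. Hence
\begin{equation}\label{eq:pi}
\int_0^Tr\pi(r)\dd r<\infty,\qquad\|\pi\|_{L^2(t,T)}\le C/t.
\end{equation}

By \eqref{eq:res}, $\int_0^\cdot v=k_0\bG v+k*\bG v$, so $\bG$ is injective. If $q$ is Lipschitz and $q(0)=0$, then $\bD q:=k_0q'+k*q'$ satisfies $\bG\bD q=q$. For $0<t<T'\le T$ define
\[
\Gamma_{T'}(t)=\chi_1(T')k(T'-t)+k_0\chi_2(t)+\int_t^{T'}\chi_2(r)k(r-t)\dd r .
\]
Then
\begin{equation}\label{eq:equiv}
\varrho\le\varrho_*\iff\chi_1(T)\ge0\ \text{ and }\ \Gamma_T\ge0\text{ on }(0,T).
\end{equation}
Suppose that $q$ vanishes on a neighbourhood of $[0,s]$, and let $Q=k_0q+k*q=\int_0^\cdot\bD q$. Fubini's theorem gives
\begin{equation}\label{eq:Lambda}
\begin{aligned}
\Lambda_s(q)&:=\chi_1(T-s)Q(T)+\int_s^T\chi_2(r-s)Q(r)\dd r\\
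&\phantom{:}=k_0\chi_1(T-s)q(T)+\int_s^T\Gamma_{T-s}(t-s)q(t)\dd t .
\end{aligned}
\end{equation}

\section{Proof of Theorem \ref{T:main}: a deterministic double well}\label{s:det}

In Sections \ref{s:det} and \ref{s:sto} the assumptions of Theorem \ref{T:main} are in force. The inequality $\varrho>\varrho_*$ is used only in Lemma \ref{L:flat}.

\subsection{A plan that starts at zero speed}

Let $e_r=\bB^{-1}\big(G(r-\cdot)\one_{[0,r)}\big)$, so that $B(e_r,v)=\bG v(r)$. We have $\gamma\bB^{-1}=\mathrm{Id}-\bH\bB^{-1}$, and $\bH$ is bounded from $L^2$ to $C^1[0,T]$. Hence $\bB^{-1}$ is bounded on $L^\infty$. Moreover, for $\eps>0$, the map $r\mapsto e_r$ is continuous from $[\eps,T]$ into both $L^2(0,T)$ and $C^1[0,\eps/2]$.

\begin{lemma}\label{L:flat}
There are $\eps\in(0,T)$, finitely many dates $r_j\in[\eps,T)$, and $v^*,v^\circ$ in the span $\mathcal E$ of the $e_{r_j}$, such that
\[
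v^*(0)=0,\qquad(v^*)'(0)>0,\qquad\bG v^*>0\text{ on }[\eps,T],\qquad v^\circ(0)>0 .
\]
\end{lemma}

\begin{proof}
For $v\in C^\infty[0,T]$ put $f=\bB v$ and $\mu_v(\mathrm ds)=k_0f(T)\delta_T(\mathrm ds)+m_v(s)\dd s$, where
\[
m_v(s)=f(T)k(T-s)-k_0f'(s)-\int_0^{T-s}k(r)f'(s+r)\dd r .
\]
The density $m_v$ is integrable, and smooth on $[0,T)$. By \eqref{eq:res},
\[
\int_{(s,T]}G(r-s)\mu_v(\mathrm dr)=f(T)-\int_s^Tf'=f(s),
\]
that is, $v=\int e_r\,\mu_v(\mathrm dr)$. If $v(0)=0$ and $V=\int_0^\cdot v$, then $f'=\gamma v'-\phi V$ and an integration by parts gives
\begin{equation}\label{eq:m0}
m_v(0)=\varrho k(T)V(T)+\phi\int_0^TkV+\gamma\int_0^Tk'v-\gamma k_0v'(0).
\end{equation}

First take $v_1(s)=s\exp(-\lambda s)$ with $\lambda$ large. The first two terms of \eqref{eq:m0} are $O(\lambda^{-2})$, and the third is nonpositive. If $k_0>0$, it follows that $m_{v_1}(0)<0$. If $k_0=0$, then \eqref{eq:res} forces $k(0+)=\infty$, hence $k'(0+)=-\infty$ and $\lambda^2\int k'v_1\to-\infty$. Again $m_{v_1}(0)<0$. Fix such a $\lambda$. Since $G$ decreases, $\bG v_1(t)\ge c\,tI(t)$ with $c=\frac12\exp(-\lambda T)$.

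Next, if $v_2$ is smooth and vanishes near $0$, a further integration by parts turns \eqref{eq:m0} into $m_{v_2}(0)=-\Lambda_0(\bG v_2)$. We can arrange that $\bG v_2\ge0$ and $m_{v_2}(0)>0$. Indeed, one of the two conditions in \eqref{eq:equiv} fails. If $\chi_1(T)<0$, let $v_2\ge0$ have unit integral and be supported close to $T$, and use the first line of \eqref{eq:Lambda}. If $\Gamma_T(t)<0$ for some $t$, let $v_2=\bD q$ for a smooth bump $q\ge0$ supported close to $t$, and use the second line.

Adding a suitable positive multiple of $v_2$ to $v_1$, we obtain a smooth $v$ with
\[
v(0)=0,\qquad v'(0)=1,\qquad\bG v(t)\ge c\,tI(t),\qquad m_v(s)=O(s)\ \text{ as }s\to0 .
\]
Let $v_\eps=\int_{[\eps,T]}e_r\,\mu_v(\mathrm dr)$. Then $\|v-v_\eps\|_\infty\le C\eps I(\eps)=o(\eps)$. Functions in the range of $\bH$ have zero derivative at $0$. Together with \eqref{eq:Delta} and \eqref{eq:pi}, this gives
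\[
\gamma v_\eps'(0)=-\int_{[\eps,T]}G'\dd\mu_v\ \xrightarrow[\eps\to0]{}\ -\int G'\dd\mu_v=\lim_{s\to0}\frac1s\int\Delta_s\dd\mu_v=f'(0)=\gamma .
\]
Apply the same truncation to the constant function $1$, at a fixed small level $\eps_0$. The error is $O(I(\eps_0))$ in the supremum norm, so we get a bounded $v^\circ$ with $v^\circ(0)>0$. For $\eps<\eps_0$ set $v^*=v_\eps-v_\eps(0)v^\circ/v^\circ(0)$. Then $v^*(0)=0$, $(v^*)'(0)\to1$, and $\bG v^*(t)\ge(ct-o(\eps))I(t)$. So the four required properties hold for small $\eps$.

Finally, replace the integrals defining $v^*$ and $v^\circ$ by Riemann sums, and restore $v^*(0)=0$ by subtracting a small multiple of $v^\circ$. The strict inequalities persist, by the continuity of $r\mapsto e_r$.
\end{proof}

\subsection{An even functional with two wells}

Choose $A>0$ such that $h$ is $C^2$ near $A$ and $h''(A)<0$. Put
\[
b(x)=h(x+A)-h(x-A),\qquad U(y,x)=-b(x-y)-b(x+y).
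\]

\begin{lemma}\label{L:well}
After adding dates and multiplying $v^*$ by a positive constant, one can find $N,\kappa>0$, $R\in(0,\|v^*\|/2)$ and continuous functions $y_j$ on $[-1,1]$ with the following properties. Let $\cU=\{v:\|v-v^*\|\le2R\}$, and consider the even functionals
\[
\bar F^\theta(v)=\tfrac12B(v,v)+N\sum_jU\big(y_j(\theta),\bG v(r_j)\big),\qquad\theta\in[-1,1].
\]
\begin{enumerate}
\item[\textbf{(i)}] Each term of the sum is convex on $\cU$. For $v\in\cU$, the points $\bG v(r_j)\pm y_j(\theta)\pm A$ stay in a compact set near which $h$ is $C^2$.
\item[\textbf{(ii)}] $\bar F^\theta$ has exactly two minimizers $\pm\bar v^\theta$, with $\bar v^\theta\in\cU$. Call the minimum $\bar c(\theta)$. Every $v$ with $\bar F^\theta(v)\le\bar c(\theta)+\kappa$ is within $R/2$ of $v^*$ or of $-v^*$.
\item[\textbf{(iii)}] The map $\theta\mapsto\bar v^\theta$ is continuous with values in $\mathcal E$. Moreover $\bar v^{-1}(0)<0<\bar v^{1}(0)$, and $(\bar v^\theta)'(0)>0$ for all $\theta$.
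\end{enumerate}
\end{lemma}

\begin{proof}
The function $b$ is even, nonnegative, and nonincreasing on $\R_+$. We have $b''(0)=2h''(A)<0$, and $b,b',b''$ vanish at infinity. Choose $R_0>0$ such that $h$ is $C^2$ near $[A-2R_0,A+2R_0]$ and $b''<0$ on $[-2R_0,2R_0]$. For large $x$, the equation $b'(x-y)+b'(x+y)=0$ has a unique solution $y=y(x)$ in $[x-R_0,x+R_0]$, and it is continuous in $x$. As $y\to\infty$, $b(\cdot+y)\to0$ in $C^2(\R_+)$. So for large $x$ the function $U(y(x),\cdot)$ is strictly convex on $[y(x)-2R_0,y(x)+2R_0]$, and its only global minimizers are $\pm x$.

By equicontinuity, we can add dates so that the following holds: if $B(v,v)\le2B(v^*,v^*)$ and $|\bG v(r_j)|\ge\frac12\bG v^*(r_j)$ for all $j$, then all the $\bG v(r_j)$ have the same sign. This property is invariant under scaling of $v^*$. Let $R=R_0/(3\|G\|)$. Scale $v^*$ so that $\|v^*\|>2R$ and every $\frac12\bG v^*(r_j)$ is large in the above sense. Then shrink $v^\circ$ so that $\|v^\circ\|\le R/4$ and each $p^\theta=v^*+\theta v^\circ$ satisfies
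\[
B(p^\theta,p^\theta)\le2B(v^*,v^*),\qquad\bG p^\theta(r_j)\ge\tfrac12\bG v^*(r_j),\qquad(p^\theta)'(0)>0 .
\]
With $y_j(\theta)=y(\bG p^\theta(r_j))$, assertion (i) holds, because $|\bG v-\bG p^\theta|\le R_0$ for $v\in\cU$.

Let $N\to\infty$ and $\theta_N\to\theta$, and suppose that $\bar F^{\theta_N}(v_N)\le\bar F^{\theta_N}(p^{\theta_N})+1/N$. Then $\limsup B(v_N,v_N)\le B(p^\theta,p^\theta)$, and any weak limit point $v$ satisfies $|\bG v(r_j)|=\bG p^\theta(r_j)$ for all $j$. The signs agree, so for one choice of sign $v\mp p^\theta$ is $B$-orthogonal to $\mathcal E$. Since $p^\theta\in\mathcal E$, we get $v=\pm p^\theta$, and the convergence is strong. Hence these sublevel sets shrink to $\{\pm p^\theta\}$, uniformly in $\theta$.

The functional $\bar F^\theta$ is coercive, weakly lower semicontinuous, and strongly convex on $\cU$. For large $N$ this gives (ii) with $\kappa=1/N$, and the continuity of $\bar v^\theta$. The first-order condition shows that $\bar v^\theta\in\mathcal E$. As $\mathcal E$ has finite dimension, $\bar v^\theta\to p^\theta$ in $C^1[0,\eps/2]$ uniformly in $\theta$, and (iii) follows.
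\end{proof}

\subsection{Realizing the wells through price impact}

All the objects above are now fixed. Let $\tau\in(0,\eps/2]$ and let $\delta>0$ be small. We define step functions $z^\theta$ and $w$ as follows. Both vanish on $[0,\tau)$. On the four consecutive intervals of length $\delta$ that follow $r_j$, the pair $(z^\theta,w)$ takes the four values
\[
\big(\pm y_j(\theta)+A,\,-N/\delta\big),\qquad\big(\pm y_j(\theta)-A,\,N/\delta\big).
\]
Elsewhere $(z^\theta,w)=(1/\delta,0)$. Set
\begin{equation}\label{eq:F}
F^\theta(v)=\tfrac12B(v,v)+\big(h(z^\theta+\bG v)-h(z^\theta),v\big)+\big(h(z^\theta+\bG v),w\big).
\end{equation}
For $s<\tau$ the gradient of this functional is
\begin{equation}\label{eq:grad}
\nabla F^\theta(v)(s)=\gamma v(s)+h(\bG v(s))+\int_s^\eps G(r-s)\psi(r)\dd r+\Xi(s),
\end{equation}
where
\[
\psi=h'(z^\theta+\bG v)\,v,\qquad\Xi(s)=\bH v(s)+\int_\eps^TG(r-s)\big[h'(z^\theta+\bG v)(v+w)\big](r)\dd r .
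\]
We regard $\Psi^\theta(v):=(\psi,\Xi)$ as an element of $L^2(0,\eps)\times C^1[0,\eps/2]$.

\begin{lemma}\label{L:F}
The following statements hold, with constants independent of $\theta,\tau,\delta$.
\begin{enumerate}
\item[\textbf{(i)}] We have $\frac\gamma4\|v\|^2-C\le F^\theta(v)\le C(1+\|v\|^2)$. The map $\Psi^\theta$ has linear growth and is Lipschitz on bounded sets. The same is true of $v\mapsto\nabla F^\theta(v)-\gamma v\in L^\infty(0,\tau)$. Both $F^\theta$ and $\Psi^\theta$ are continuous in $\theta$, uniformly on bounded sets.
\item[\textbf{(ii)}] As $\delta\to0$, the quantities
\[
\Big|F^\theta(v)-\bar F^\theta(v)-\int_0^\tau h(\bG v)v\Big|,\qquad\|\psi\|_{L^2(\tau,\eps)},\qquad\big\|\Xi-(\nabla\bar F^\theta(v)-\gamma v)\big\|_{C^1[0,\eps/2]}
\]
tend to zero, uniformly in $\theta$, $\tau$ and bounded $v$.
\item[\textbf{(iii)}] For small $\tau$ and $\delta$, $F^\theta$ is $\frac\gamma2$-strongly convex on $\cU$ and on $-\cU$. Every $v$ with $F^\theta(v)\le\bar c(\theta)+\kappa/2$ is within $R/2$ of $v^*$ or of $-v^*$.
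\item[\textbf{(iv)}] Let $\tau$ and $\delta$ be small and let $t\le\tau$. Suppose that $v$, $v+d$ and $v+d\one_{(t,T]}$ all lie in $\cU$, or all in $-\cU$. Then $D:=F^\theta(v+d)-F^\theta(v)-(\nabla F^\theta(v),d)$ satisfies
\[
D\ge\tfrac\gamma2(1-C\sqrt t)\|d\|_t^2,\qquad\text{and}\qquad D\le\tfrac\gamma2(1+C\sqrt t)\|d\|_t^2\ \text{ if }d=0\text{ on }(t,T].
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Concavity and oddness give $|h(z+x)-h(z)|\le2h(|x|)$, which is $o(|x|)$ at infinity. The norm $\|w\|_{L^1}$ does not depend on $\delta$, and $z^\theta$ is uniformly bounded on the support of $w$. These facts give the bounds on $F^\theta$. The other claims follow because $h'$ is bounded and Lipschitz, $\|\bG v\|_\infty\le\|G\|\|v\|$, and $G,G'$ are bounded on $[\eps/2,T]$.

(ii) Where $z^\theta=1/\delta$, the slope $h'(z^\theta+x)$ tends to zero uniformly for bounded $x$. The rest of $[\tau,T]$ has measure $O(\delta)$. On that part, the terms containing $w$ converge to the corresponding point evaluations at the $r_j$, by equicontinuity of $\bG v$.

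(iii) The second term of \eqref{eq:F} has gradient $h(z^\theta+\bG v)-h(z^\theta)+\bG^\top(h'(z^\theta+\bG v)v)$. Along bounded $v$, both $h'$ and its local Lipschitz constant are bounded, and they are $o(1)$ outside a set of times of measure $\tau+O(\delta)$. The operators $\bG:L^2\to L^\infty$ and $\bG^\top:L^1\to L^2$ are bounded. So this gradient has Lipschitz constant $o(1)$ on $\pm\cU$ as $\tau,\delta\to0$.

By Lemma \ref{L:well}(i), the third term of \eqref{eq:F} is $C^2$ on $\pm\cU$. Its second derivative in a direction $d$ converges to
\[
N\sum_j\partial_x^2U\big(y_j(\theta),\bG v(r_j)\big)\,\bG d(r_j)^2\ge0,
\]
uniformly in $\theta$, $v\in\pm\cU$ and $\|d\|\le1$. This proves strong convexity. The claim on sublevel sets follows from (i), (ii) and Lemma \ref{L:well}(ii).

(iv) Write $d=d_1+d_2$ with $d_1=d\one_{[0,t]}$. Let $D_2$ be the quantity $D$ for $d_2$, so that $D_2\ge\frac\gamma4\|d_2\|^2$. By (i) and $\|d_1\|_{L^1}\le\sqrt t\|d_1\|$,
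\[
D=D_2+\int_0^1\big(\nabla F^\theta(v+d_2+\lambda d_1)-\nabla F^\theta(v),d_1\big)\dd\lambda=D_2+\tfrac\gamma2\|d_1\|^2+O(\sqrt t)\|d\|^2 .
\]
Both bounds follow.
\end{proof}

\section{Proof of Theorem \ref{T:main}: news accumulating at time zero}\label{s:sto}

\subsection{The signals}

Let $W$ be the Brownian motion, and write $t'=t+t^4$ for $t>0$. A \emph{sign} is a random variable with values $\pm1$. Let $t_0>0$ be small and put $\tau=t_0'$. Choose $\delta\le t_0$ so that the three errors in Lemma \ref{L:F}(ii) are at most $t_0^4$ on $\pm\cU$.

Let $\eta=\operatorname{sign}(W_\tau-W_{t_0})$. Let $\zeta$ be an $\cF_{t_0}$-measurable random variable with values in $[-1,1]$, to be chosen below. Define
\begin{equation}\label{eq:signals}
g_t=\eta\big(z^\zeta(t)-\bG w(t)\big),\qquad
\alpha_t=X_0\big(\varrho+\phi(T-t)\big)+\E_t[\eta]\,\bB w(t)+\eta\,h(z^\zeta(t)).
\end{equation}
Since $z^\theta$ and $w$ vanish before $\tau$, the processes $g$, $\alpha$ and $\eta w$ are adapted. They are also bounded. Substituting $u=\eta w+v$ in \eqref{eq:J} and using that $h$ is odd, we find
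\[
\cJ(\eta w+v)=\text{const}-\E[\Phi(v)],\qquad\Phi(v):=F^\zeta(\eta v).
\]
We call $v$ \emph{optimal} if it minimizes $\E[\Phi]$ over $\cL^2$. Equation \eqref{eq:Fred} becomes
\begin{equation}\label{eq:FOC}
\E_s[\nabla\Phi(v)(s)]=0,\qquad\mathrm ds\otimes\mathbb P\text{-a.e.}
\end{equation}
The gradient $\nabla\Phi(v)$ is given by \eqref{eq:grad} with $(\psi,\Xi)=\eta\Psi^\zeta(\eta v)$.

\begin{lemma}\label{L:opt}
There is a constant $K$ such that the following holds for all small $t_0$ and all $\zeta$.
\begin{enumerate}
\item[\textbf{(i)}] Let $v$ be optimal and let $s<t$. Suppose that $(\eta,\zeta)$ is a function of the increments of $W$ on $[0,s]$ and on $[t,T]$. Then $\E_t[\Phi(v)]\le\E_s[\Phi(\tilde v)]$ a.s., for every $\tilde v\in\cL^2$ that agrees with $v$ on $[0,s]$.
\item[\textbf{(ii)}] If $v$ is optimal, then $|v|\le K$ on $[0,\tau]$, and $\|v-\sigma v^*\|\le R/2$ a.s.\ for some sign $\sigma$. We call $\sigma$ the \emph{direction} of $v$.
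\item[\textbf{(iii)}] For each $\cF_\tau$-measurable sign $\sigma$, the functional $\E[\Phi]$ has a unique minimizer on
\[
\cK_\sigma=\big\{v\in\cL^2:\ |v|\le K\text{ on }[0,\tau],\ \|v-\sigma v^*\|_{L^2(\tau,T)}\le R\ \text{ a.s.}\big\},
\]
and this minimizer solves \eqref{eq:FOC}. All elements of $\cK_\sigma$ have paths in $\sigma\cU$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Switching from $v$ to $\tilde v$ on an event in $\cF_s$ shows that $\E_s[\Phi(v)]\le\E_s[\Phi(\tilde v)]$. Now write $v$ as a function of the increments of $W$ on $[0,s]$, $[s,t]$ and $[t,T]$, and freeze the middle argument. For almost every frozen value this gives a competitor, and the freezing does not affect $(\eta,\zeta)$. The previous inequality and Fubini's theorem give $\E_s[\Phi(v)]\le\E_t[\Phi(v)]$ a.s. Both sides have the same mean, so they are equal.

(ii) Comparing $v$ with $v\one_{[0,s]}$ and using Lemma \ref{L:F}(i), we get $\E_s\|v\|^2\le C(1+\|v\|_s^2)$. The same lemma and \eqref{eq:FOC} then give $v_s^2\le C(1+\|v\|_s^2)$ for a.e.\ $s<\tau$. Gronwall's lemma yields a bound $K$ independent of $t_0$ and $\zeta$. We increase $K$ so that $|\bar v^\theta|\le K$ on $[0,\eps/2]$, and so that $|\nabla F^\theta(p)-\gamma p|\le\gamma K$ on $[0,\tau)$ for all paths $p\in\pm\cU$.

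If $t_0$ is small, every path $p$ with $|p|\le K$ on $[0,\tau]$ satisfies
\begin{equation}\label{eq:cont}
\Phi\big(p\one_{[0,\tau]}\pm\bar v^\zeta\one_{(\tau,T]}\big)\le\bar c(\zeta)+\kappa/2 .
\end{equation}
By (i) on $[\tau,T]$ we get $\Phi(v)\le\bar c(\zeta)+\kappa/2$, and Lemma \ref{L:F}(iii) applies.

(iii) For small $t_0$ the paths lie in $\sigma\cU$. So $\E[\Phi]$ is continuous and strongly convex on the closed convex set $\cK_\sigma$, and it has a unique minimizer $v$. At time $\tau$ the variables $\sigma,\eta,\zeta$ are known, so $v|_{(\tau,T]}$ minimizes $\Phi$ path by path. By \eqref{eq:cont} and Lemma \ref{L:F}(iii), the constraint on $(\tau,T]$ is inactive. This gives \eqref{eq:FOC} for $s>\tau$. For $s<\tau$, $v_s$ is the projection of $-\gamma^{-1}\E_s[\nabla\Phi(v)(s)-\gamma v_s]$ onto $[-K,K]$. By the choice of $K$ this number already lies in $[-K,K]$, which gives \eqref{eq:FOC} again.
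\end{proof}

\subsection{The first-order condition near time zero}

Suppose that a solution $v$ of \eqref{eq:FOC} is deterministic on $[0,t]$, where $t\le t_0$. Put $(\psi,\Xi)=\E[\eta\Psi^\zeta(\eta v)]$. Taking expectations in \eqref{eq:FOC} gives, on $[0,t]$,
\begin{equation}\label{eq:init}
\gamma v(s)+h(\bG v(s))+\int_s^\eps G(r-s)\psi(r)\dd r+\Xi(s)=0,\qquad|\psi(s)|\le L|v(s)| .
\end{equation}
In particular $v$ has a continuous version on $[0,t]$, and
\begin{equation}\label{eq:incr}
\gamma\big(v(s)-v(0)\big)=-h(\bG v(s))-\int_0^\eps\Delta_s\psi-\big(\Xi(s)-\Xi(0)\big).
\end{equation}
From now on $t_0$ is so small that $8LI(t_0)\le\gamma$.

\begin{lemma}\label{L:bdry}
Let $M=t^{-1}\sup_{[0,t]}|v|+\|\Xi'\|_\infty+\int_t^\eps\pi|\psi|$ and $C_*=2+2/\gamma$. Then
\[
|v(s)|\le C_*\big(|v(0)|+Ms\big),\qquad s\in[0,t].
\]
If $v(0)=0$, the \emph{slope} $S:=\gamma^{-1}\big(\int_0^\eps G'\psi-\Xi'(0)\big)$ is therefore well defined, and
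\begin{equation}\label{eq:tail}
\int_0^t|G'\psi|\le LC_*M\int_0^tr\pi(r)\dd r .
\end{equation}
\end{lemma}

\begin{proof}
Let $a>|v(0)|$ and $m=\sup_{s\le t}|v(s)|/(a+Ms)$. For $s\ge t/2$ the ratio is at most $2$. For $s\le t/2$, split the integral in \eqref{eq:incr} at $t$. Using \eqref{eq:Delta} on $[0,t]$ and $0\le\Delta_s\le s\pi$ on $[t,\eps]$, we obtain
\[
\gamma|v(s)-v(0)|\le4LI(t)\,m\,(a+Ms)+Ms .
\]
Hence $m\le\max\{2,\,1+1/\gamma+m/2\}$, which gives $m\le C_*$. Let $a\downarrow|v(0)|$. The remaining claims follow from $|\psi|\le L|v|$ and \eqref{eq:pi}.
\end{proof}

\subsection{The inductive construction}

We shall choose times $t_n$, compact intervals $\Theta_n\subset[-1,1]$ and points $\theta_{n+1}$, for $n\ge0$, subject to
\begin{equation}\label{eq:rules}
t_{n+1}'\le t_n^4,\qquad\Theta_{n+1}\subset\Theta_n,\qquad\theta_{n+1}\in\Theta_n .
\end{equation}
For $n\ge1$ let $\xi_n$ be a sign that depends only on $W_{t_n'}-W_{t_n}$, with $\mathbb P(\xi_n=1)=5/6$. Put $\sigma_0=1$ and $\sigma_n=\xi_1\cdots\xi_n$. Define
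\[
\vartheta_n=\theta_{\min\{j>n:\ \xi_j=-1\}},\qquad\zeta=\vartheta_0 .
\]
The variable $\vartheta_n$ is $\cF_{t_{n+1}'}$-measurable and takes countably many values, all in $\Theta_n$.

We also need truncated versions of $\zeta$. For $\theta\in\Theta_n$, let $\zeta_n^\theta=\theta_j$ if $j\le n$ is the first index with $\xi_j=-1$, and let $\zeta_n^\theta=\theta$ if there is no such index. Then $\zeta=\zeta_n^{\vartheta_n}$.

Let $v_n^{\pm,\theta}$ be the minimizer of $\E[F^{\zeta_n^\theta}(\eta\,\cdot)]$ on $\cK_{\pm\sigma_n}$. It has the following properties.
\begin{itemize}
\item The data of this problem depend only on the increments of $W$ after $t_n$. By Jensen's inequality and uniqueness, so does $v_n^{\pm,\theta}$. In particular it is deterministic on $[0,t_n]$.
\item Reflecting the increments of $W$ on $[t_0,\tau]$ reverses $\eta$ and preserves every $\xi_j$. Combined with $v\mapsto-v$, this exchanges the two problems. They therefore have the same minimum $c_n(\theta)$. Moreover $v_n^{\pm,\theta}=\pm v_n^\theta$ on $[0,t_n]$ for one function $v_n^\theta$, and the pairs in \eqref{eq:init} are $\pm(\psi_n^\theta,\Xi_n^\theta)$.
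\item By strong convexity and Lemma \ref{L:F}(i), the pair $(\psi_n^\theta,\Xi_n^\theta)$ is continuous in $\theta$. By \eqref{eq:init}, so is the initial speed $a_n(\theta):=v_n^\theta(0)$.
\end{itemize}
At a zero $\theta$ of $a_n$ we write $S_n(\theta)$ for the slope.

\begin{proposition}\label{P:ind}
The choices can be made so that the following holds for every $n\ge0$.
\begin{enumerate}
\item[$(A_n)$] The function $a_n$ takes both signs on $\Theta_n$, and $S_n>0$ at each of its zeros.
\item[$(B_n)$] For all later choices obeying \eqref{eq:rules}, if $\sigma$ is the direction of an optimal $v$, then $\sigma\sigma_n$ is $\cF_{t_n}$-measurable.
\end{enumerate}
\end{proposition}

\begin{proof}
At each stage one new time $t$ is chosen. The symbols $O$ and $o$ refer to $t\to0$, with the earlier stages fixed. They are uniform in $\theta$, in $\omega$, in the optimal $v$, and in the later choices.

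\smallskip
\emph{Step 1: the initial stage.} Write $t=t_0$. Let $\Theta_0$ be a compact interval that $\theta\mapsto\bar v^\theta(0)$ maps onto $[-t,t]$. By Lemma \ref{L:well}(iii), for $\theta\in\Theta_0$,
\begin{equation}\label{eq:size}
\sup_{[0,\tau]}|\bar v^\theta|=O(t),\qquad\|\bar v^\theta\|_t^2\ge c\,t^3,
\end{equation}
with a constant $c>0$. On $\pm\cU$ the even functional $\bar F^\theta$ is $\gamma$-strongly convex and has a Lipschitz gradient. Also $|\int_0^\tau h(\bG p)p|\le LI(\tau)\|p\|_\tau^2$. By \eqref{eq:size} and the choice of $\delta$, for $\theta\in\Theta_0$, $\sigma=\pm1$ and $p\in\sigma\cU$,
\begin{equation}\label{eq:two}
\tfrac\gamma4\|p-\sigma\bar v^\theta\|^2-o(t^3)\le F^\theta(\eta p)-\bar c(\theta)\le C\|p-\sigma\bar v^\theta\|^2+o(t^3).
\end{equation}

To prove $(A_0)$, compare $v_0^{+,\theta}$ with $\bar v^\theta\in\cK_1$. This gives $\E\|v_0^{+,\theta}-\bar v^\theta\|^2=o(t^3)$. Since $\nabla\bar F^\theta(\pm\bar v^\theta)=0$, Lemma \ref{L:F}(i) and (ii) yield
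\[
(\psi_0^\theta,\Xi_0^\theta)=(0,-\gamma\bar v^\theta)+O(t^{3/2})\quad\text{in }L^2(0,\eps)\times C^1[0,\eps/2].
\]
By \eqref{eq:init}, $v_0^\theta=\bar v^\theta+O(t^{3/2})$ uniformly on $[0,t]$. So $a_0$ takes both signs. By \eqref{eq:pi} we have $\int_t^\eps\pi|\psi_0^\theta|=O(t^{1/2})$, so the constant $M$ of Lemma \ref{L:bdry} is $O(1)$. At a zero of $a_0$, \eqref{eq:tail} now gives $S_0(\theta)=(\bar v^\theta)'(0)+o(1)>0$.

To prove $(B_0)$, let $v$ be optimal with direction $\sigma$. Apply Lemma \ref{L:opt}(i) on $[t^4,t]$, with the competitor that follows $\bar v^\zeta$ after $t^4$. By \eqref{eq:two}, $\E_t\|v-\sigma\bar v^\zeta\|^2=o(t^3)$. So there is an $\cF_t$-measurable sign $\sigma'$ with $\|v-\sigma'\bar v^\zeta\|_t^2=o(t^3)$. The same bound holds on $[0,\tau]$, because $|v|\le K$ and $\tau-t=t^4$. Next apply Lemma \ref{L:opt}(i) on $[\tau,T]$, with the competitor that follows $\sigma'\bar v^\zeta$ after $\tau$. This gives $\|v-\sigma\bar v^\zeta\|^2=o(t^3)$ a.s. By \eqref{eq:size}, $\sigma=\sigma'$ for small $t$. We fix such a $t_0$.

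\smallskip
\emph{Step 2: the choice of stage $n+1$.} Assume $(A_n)$ and $(B_n)$. Let $\theta_*$ be a zero of $a_n$ that is an endpoint of a component of $\{a_n<0\}$, and let $S=S_n(\theta_*)>0$. Lemma \ref{L:bdry} on $[0,t_n]$ gives
\begin{equation}\label{eq:lin}
|v_n^\theta(s)|+|\psi_n^\theta(s)|\le C\big(|a_n(\theta)|+s\big),\qquad s\le t_n,\ \theta\in\Theta_n .
\end{equation}
Split the integral in \eqref{eq:incr} at a small $r>0$. By \eqref{eq:Delta} and \eqref{eq:lin}, the part over $[0,r]$ and the term $h(\bG v)$ are at most $CI(r)(|a_n(\theta)|+s)$. The other terms, divided by $s$, converge to $\int_r^\eps G'\psi_n^{\theta_*}-(\Xi_n^{\theta_*})'(0)$ as $(s,\theta)\to(0,\theta_*)$. Letting $r\to0$, we obtain
\begin{equation}\label{eq:exp}
v_n^\theta(s)=a_n(\theta)+Ss+o\big(|a_n(\theta)|+s\big)\qquad\text{as }(s,\theta)\to(0,\theta_*).
\end{equation}

Write $t=t_{n+1}$ and $\xi=\xi_{n+1}$. Moving from $\theta_*$ into the component, the intermediate value theorem provides a point $\theta_{n+1}$ and a compact interval $\Theta_{n+1}$ with
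\begin{equation}\label{eq:choice}
a_n(\theta_{n+1})=-St,\qquad a_n(\Theta_{n+1})=[-St/4,\,-St/8].
\end{equation}
They can be chosen to converge to $\theta_*$ as $t\to0$.

We record the estimate used in the remaining two steps. Let $\sigma'$ be an $\cF_{t_n}$-measurable sign. Let $\vartheta$ be $\cF_{t_n}$-measurable with countably many values, all in $\Theta_n$. For $v\in\cK_{\sigma'\sigma_n}$ put
\[
\mathcal D(v)=\E_{t_n}\big[F^{\zeta_n^\vartheta}(\eta v)\big]-c_n(\vartheta).
\]
Expand around $v_n^{\sigma',\vartheta}$, separately on each event where $(\sigma',\vartheta)$ is constant. The linear term has zero conditional expectation. After $t_n$ this follows from \eqref{eq:FOC}. Before $t_n$ it holds because the gradient has mean zero and is independent of $\cF_{t_n}$. Lemma \ref{L:F}(iii) and (iv) therefore give
\begin{align}
\mathcal D(v)&\ge\max\Big\{\tfrac\gamma2(1-o(1))\|v-\sigma'v_n^\vartheta\|_{t'}^2,\ \tfrac\gamma4\E_{t_n}\|v-v_n^{\sigma',\vartheta}\|^2\Big\},\label{eq:low}\\
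\mathcal D(v)&\le\tfrac\gamma2(1+o(1))\|v-\sigma'v_n^\vartheta\|_{t'}^2\qquad\text{if }v=v_n^{\sigma',\vartheta}\text{ on }(t',T].\label{eq:up}
\end{align}

\smallskip
\emph{Step 3: proof of $(A_{n+1})$.} Fix $\theta\in\Theta_{n+1}$. Let $\vartheta=\theta$ on $\{\xi=1\}$ and $\vartheta=\theta_{n+1}$ on $\{\xi=-1\}$, so that $\zeta_{n+1}^\theta=\zeta_n^\vartheta$. The strategy $v_n^{\xi,\vartheta}\one_{(t',T]}$ belongs to $\cK_{\sigma_{n+1}}$, and it has $\mathcal D=O(t^3)$ by \eqref{eq:lin} and \eqref{eq:up}. Hence \eqref{eq:low} gives
\[
\E\|v_{n+1}^{+,\theta}-v_n^{\xi,\vartheta}\|^2=O(t^3).
\]
By Lemma \ref{L:F}(i),
\begin{equation}\label{eq:pair}
(\psi_{n+1}^\theta,\Xi_{n+1}^\theta)=\tfrac56(\psi_n^\theta,\Xi_n^\theta)-\tfrac16(\psi_n^{\theta_{n+1}},\Xi_n^{\theta_{n+1}})+O(t^{3/2}).
\end{equation}
The terms $h(\bG v)$ satisfy the same relation uniformly on $[0,t]$, since $h$ is odd and Lipschitz. So \eqref{eq:init} gives
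\[
v_{n+1}^\theta=\tfrac56v_n^\theta-\tfrac16v_n^{\theta_{n+1}}+O(t^{3/2})\quad\text{uniformly on }[0,t].
\]
By \eqref{eq:choice}, $a_{n+1}$ takes the values $-St/24+o(t)$ and $St/16+o(t)$, hence both signs. Also $\sup_{[0,t]}|v_{n+1}^\theta|=O(t)$.

The function $\frac56\psi_n^\theta-\frac16\psi_n^{\theta_{n+1}}$ is bounded by $Cr$ at times $r\in[t,t_n]$, by \eqref{eq:lin}. It converges in $L^2$ to $\frac23\psi_n^{\theta_*}$. Together with \eqref{eq:pi} and \eqref{eq:pair}, this shows that
\[
\int_t^\eps\pi|\psi_{n+1}^\theta|=O(1),\qquad\int_t^\eps G'\psi_{n+1}^\theta-(\Xi_{n+1}^\theta)'(0)=\tfrac23\gamma S+o(1).
\]
So $M=O(1)$ in Lemma \ref{L:bdry}. At a zero of $a_{n+1}$, \eqref{eq:tail} gives $S_{n+1}(\theta)=\frac23S+o(1)>0$.

\smallskip
\emph{Step 4: proof of $(B_{n+1})$.} Let $v$ be optimal with direction $\sigma$. By $(B_n)$, the sign $\sigma'=\sigma\sigma_n$ is $\cF_{t_n}$-measurable, and $v\in\cK_{\sigma'\sigma_n}$. Take $\vartheta=\vartheta_n$. It equals $\vartheta_{n+1}$ on $\{\xi=1\}$ and $\theta_{n+1}$ on $\{\xi=-1\}$, and $\vartheta_{n+1}$ is $\cF_{t^4}$-measurable. For $r\in[0,1]$ put
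\[
x(r)=\frac{v(tr)}{St},\qquad\ell_+(r)=\frac{v_n^{\vartheta_{n+1}}(tr)}{St},\qquad\ell_-(r)=\frac{v_n^{\theta_{n+1}}(tr)}{St},\qquad\bar\ell=\tfrac56\ell_+-\tfrac16\ell_- .
\]
In this step, norms and inner products are those of $L^2(0,1)$. By \eqref{eq:exp} and \eqref{eq:choice}, $\ell_-(r)=r-1+o(1)$ and $\ell_+(r)=r-\lambda+o(1)$ with $\lambda\in[\frac18,\frac14]$. Therefore
\begin{equation}\label{eq:neg}
(\ell_+,\ell_-)=\tfrac1{12}-\tfrac12\big(\tfrac12-\lambda\big)+o(1)\le-\tfrac1{24}+o(1).
\end{equation}

Apply Lemma \ref{L:opt}(i) on $[t^4,t]$. As competitor take $v$ on $[0,t^4]$, then $\E_{t^4}[\xi v_n^\vartheta]$ on $(t^4,t']$, then $v_n^{\xi,\vartheta}$. We have $\E_t[c_n(\vartheta)]=\E_{t^4}[c_n(\vartheta)]$, and the intervals $[0,t^4]$ and $[t,t']$ contribute $O(t^4)$ to \eqref{eq:up}. So \eqref{eq:low} and \eqref{eq:up} give
\[
\E_t\|x-\sigma'\ell_\xi\|^2\le\E_t\|\bar\ell-\xi\ell_\xi\|^2+o(1)=\E_t\|\ell_\xi\|^2-\|\bar\ell\|^2+o(1).
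\]
The left-hand side is at least
\[
\E_t\|\ell_\xi\|^2+\|x\|^2-2\E_t|(x,\ell_\xi)|=\E_t\|\ell_\xi\|^2+\min_\ell\big(\|x-\ell\|^2-\|\ell\|^2\big),
\]
where $\ell$ runs over the four functions $\pm\frac56\ell_+\pm\frac16\ell_-$. By \eqref{eq:neg}, the difference $\|\bar\ell\|^2-\|\frac56\ell_++\frac16\ell_-\|^2=-\frac59(\ell_+,\ell_-)$ is bounded below by a positive constant. So the minimum is attained at $\pm\bar\ell$, and
\begin{equation}\label{eq:x}
\|x-\sigma''\bar\ell\|=o(1)\quad\text{for an $\cF_t$-measurable sign }\sigma''.
\end{equation}

Now apply Lemma \ref{L:opt}(i) on $[t',t_n]$, with the two competitors that follow $v$ until $t'$ and $v_n^{\pm,\vartheta}$ afterwards. By \eqref{eq:low}, \eqref{eq:up} and \eqref{eq:x},
\[
\|x-\sigma'\ell_\xi\|^2\le\min_\pm\|x\mp\ell_\xi\|^2+o(1),\qquad\text{hence}\qquad\sigma'\sigma''(\bar\ell,\ell_\xi)\ge-o(1).
\]
On the other hand, $\xi(\bar\ell,\ell_\xi)\ge-\frac16(\ell_+,\ell_-)$, which is bounded below by a positive constant. For small $t$ it follows that $\sigma'\sigma''=\xi$ a.s. Thus $\sigma\sigma_{n+1}=\sigma''$ is $\cF_{t_{n+1}}$-measurable. We fix $t_{n+1}$ small enough for Steps 2--4 and for \eqref{eq:rules}.
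\end{proof}

\subsection{Putting everything together}

\begin{proof}[Proof of Theorem \ref{T:main}]
Take the signals \eqref{eq:signals}, with $\zeta$ given by Proposition \ref{P:ind}. The value is finite by Lemma \ref{L:F}(i).

Suppose that an optimal strategy exists, and let $\sigma$ be its direction. By $(B_n)$, the signs $\varsigma_n=\sigma\sigma_n$ are $\cF_{t_n}$-measurable. They satisfy Tsirelson's equation
\[
\varsigma_n=\xi_{n+1}\,\varsigma_{n+1},\qquad n\ge0 .
\]
We conclude by the classical argument \cite{Tsirelson,Yor}. Since $\xi_{n+1}$ is independent of $\cF_{t_{n+1}}$, we have $\E[\varsigma_n]=(2/3)^m\E[\varsigma_{n+m}]$ for all $m$, so $\E[\varsigma_n]=0$. Let $\mathcal G_n$ be generated by the increments of $W$ after $t_n$. Then $\sigma_n$ is $\mathcal G_n$-measurable and $\varsigma_n$ is independent of $\mathcal G_n$. Hence $\E[\sigma\mid\mathcal G_n]=\sigma_n\E[\varsigma_n]=0$. As $t_n\to0$, the $\mathcal G_n$ increase to $\cF_T$ up to null sets. Martingale convergence gives $\sigma=0$, which is impossible for a sign. This proves (i).

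By Lemma \ref{L:opt}(iii), each $\cF_\tau$-measurable sign $\sigma$ gives a solution $\eta w+v$ of \eqref{eq:Fred} with $v\in\sigma\cU$. The sets $\cU$ and $-\cU$ are disjoint. So the signs $\operatorname{sign}(W_\tau-y)$, $y\in\R$, give distinct solutions. This proves (ii).
\end{proof}

\section{Proof of Theorem \ref{T:sharp}}\label{s:sharp}

In this section $\varrho\le\varrho_*$, and we order strategies by the distortion they create. For $\phi=\varrho=0$, the inequality in the next lemma is a finite-horizon relative of Vigon's theorem on subordinators with a decreasing L\'evy density \cite{Vigon}.

\subsection{\texorpdfstring{$\cJ$}{J} is supermodular}

\begin{lemma}\label{L:lattice}
For $d\in L^2(0,T)$ there are unique $d^\oplus,d^\ominus\in L^2(0,T)$ with $\bG d^\oplus=(\bG d)^+$ and $\bG d^\ominus=(\bG d)^-$. They satisfy $d=d^\oplus-d^\ominus$ and $B(d^\oplus,d^\ominus)\le0$. Moreover $d^\oplus\le0$ a.e.\ on $\{\bG d<0\}$, and $d^\ominus\le0$ a.e.\ on $\{\bG d>0\}$.
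\end{lemma}

\begin{proof}
We first show that the conditions in \eqref{eq:equiv} hold for every horizon $T'\le T$. By \eqref{eq:ratios}, $\chi_1=k\,(-\gamma k'/k-\varrho)$ is nonnegative and nonincreasing on $(0,T]$. If $\chi_2\ge0$ on $(0,T']$, then clearly $\Gamma_{T'}\ge0$. Otherwise \eqref{eq:ratios} gives $\chi_2\le0$ on $[T',T]$, and then $\Gamma_{T'}\ge\Gamma_T\ge0$ on $(0,T')$. By \eqref{eq:Lambda}, $\Lambda_s(q)\ge0$ whenever $q\ge0$.

Let $p,q\ge0$ be Lipschitz with $p(0)=0$, and suppose that the support of $p$ lies strictly before that of $q$. Put $P=\int_0^\cdot\bD p$ and $Q=\int_0^\cdot\bD q$. After the support of $p$ we have $P=k*p$. Integration by parts gives
\[
B(\bD p,\bD q)=(\gamma P'+\varrho P)(T)\,Q(T)-\int(\gamma P''-\phi P)\,Q=-\int p(s)\Lambda_s(q)\dd s\le0 .
\]

Let $d\in C_c^\infty(0,T)$ and $y=\bG d$. For $\lambda>0$, the functions $(y-\lambda)^+$ and $(-y-\lambda)^+$ have disjoint compact supports. They split into finitely many pieces supported in disjoint closed intervals, and the last inequality applies to each pair of pieces. Letting $\lambda\to0$ gives $B(\bD y^+,\bD y^-)\le0$. With $d^\oplus=\bD y^+$ and $d^\ominus=\bD y^-$, this is equivalent to
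\[
B(d^\oplus,d^\oplus)+B(d^\ominus,d^\ominus)\le B(d,d).
\]
A general $d$ is a limit of such functions. Weak compactness and lower semicontinuity then give $d^\oplus$, $d^\ominus$ and the same inequality. Uniqueness follows from the injectivity of $\bG$.

Finally, with $y=\bG d$,
\begin{equation}\label{eq:adapt}
\int_0^\cdot d^\oplus=k_0y^++k*y^+ .
\end{equation}
The right-hand side is nonincreasing on each component of the open set $\{y<0\}$, because $k$ is nonincreasing. The claim for $d^\ominus$ is symmetric.
\end{proof}

For $u,u'\in\cL^2$ let $d=u-u'$, and set $u\vee u'=u+d^\ominus$ and $u\wedge u'=u'-d^\ominus$. By \eqref{eq:adapt} and the bound above, these processes belong to $\cL^2$. Their distortions are $\max(Z^u,Z^{u'})$ and $\min(Z^u,Z^{u'})$. We claim that
\begin{equation}\label{eq:super}
\cJ(u\vee u')+\cJ(u\wedge u')\ge\cJ(u)+\cJ(u').
\end{equation}
Replace the pair $(u,u')$ by $(u\vee u',u\wedge u')$. The sum of the linear terms is unchanged. By the parallelogram law, the sum of the quadratic costs changes by $B(d^\oplus,d^\ominus)\le0$. The sum of the impact costs changes by the integral of
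\[
\big(h(Z^u)-h(Z^{u'})\big)^+d^\ominus+\big(h(Z^u)-h(Z^{u'})\big)^-d^\oplus,
\]
which is nonpositive by Lemma \ref{L:lattice}. This proves \eqref{eq:super}.

\subsection{Putting everything together}

\begin{proof}[Proof of Theorem \ref{T:sharp}]
Since $h(x)=o(|x|)$, the value $V=\sup\cJ$ is finite and the superlevel sets of $\cJ$ are bounded in $\cL^2$.

Consider a sequence $(u_m)$ with $\cJ(u_m)\ge c$ for which $\bG u_m$ is monotone in $m$. A subsequence converges weakly to some $u$. By monotonicity, $\bG u_m\to\bG u$ strongly in $\cL^2$, and so $h(Z^{u_m})\to h(Z^u)$ strongly. The impact cost therefore converges along the subsequence. The remaining terms of $\cJ$ are concave and continuous, so $\cJ(u)\ge c$.

Now choose $u^n$ with $\cJ(u^n)\ge V-2^{-n}$. By \eqref{eq:super}, $\cJ(u^n\vee\dots\vee u^m)\ge V-2^{1-n}$ for all $m\ge n$. Letting $m\to\infty$, we obtain $\bar u^n$ with $\bG\bar u^n=\sup_{m\ge n}\bG u^m$ and $\cJ(\bar u^n)\ge V-2^{1-n}$. The distortions $\bG\bar u^n$ decrease in $n$. A second passage to the limit gives $\hat u\in\cL^2$ with $\cJ(\hat u)=V$.
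\end{proof}

\end{document}
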